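# On the Exact Optimality Gap of Meta-Reinforcement Learning with Moreau Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau envelopes allow a meta-policy to be trained with first-order information only, but the existing guarantees stop at stationary points. We determine how close to the *best* meta-policy an efficient method can get. For the Euclidean envelope, every constant-factor approximation is NP-hard, whatever the regularization parameter. For the Kullback–Leibler envelope, with proximal weight $\lambda$, entropy weight $\tau$, effective horizon $\bar H$ and $A$ actions, a first-order algorithm attains the optimality gap
$$[\lambda(\bar H-1)-\tau]_+\log A$$
up to any prescribed accuracy. Replacing the coefficient of $\log A$ by any smaller positive number is NP-hard. When $\tau>\lambda(\bar H-1)$, the algorithm converges linearly to the global optimum on every task distribution, with no coverage or task-similarity assumption. The guarantee allows sampled tasks, inexact adaptation, convex classes of meta-policies and infinite horizons, and it improves optimally with the mixing rate of discounted tasks.

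## I. Introduction

In Reinforcement Learning (RL), an agent improves a policy by interacting with one environment. Meta-Reinforcement Learning (MRL) considers a distribution of environments, or tasks, and asks for a meta-policy from which each task can be solved after little adaptation [2]. Gradient-based MRL methods usually differentiate through the adaptation, which involves second-order information.

Toghani, Perez-Salazar and Uribe [1] avoid this cost by replacing each task's return with its Moreau envelope. Their algorithm, MEMRL, solves a proximal problem on each sampled task and averages the solutions. Teh et al. [5] had proposed an alternation of the same kind, Distral, in which the proximal term is a Kullback–Leibler (KL) divergence between policies. That objective underlies later work on behavior priors [6], [7].

Most of the theory of gradient-based MRL concerns stationary points [1], [3], [4]. Wang et al. [8] bound the suboptimality of such points by a representation error, under concentrability conditions. Xu and Zhu [9] analyze a proximal step on a local surrogate of the return and obtain a gap that depends on the variance of the tasks. Khattar et al. [10] and Moskovitz et al. [11] learn an initialization or a default policy from near-optimal task policies, with guarantees that depend on how similar those policies are.

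The main challenge is that a stationary meta-policy need not be a good one. The meta-policy determines which states the adapted policies visit, and those visits determine the next meta-policy. The two extreme cases are understood. With free adaptation, the tasks decouple. With no adaptation, one policy must serve all tasks, which is NP-hard [12]–[14]. Moreau envelopes interpolate between these cases, and to our knowledge the complexity of the interpolation was unknown.

This work determines the optimality gap that efficient algorithms can guarantee. Our contributions are as follows:

- For the KL envelope, we give a first-order algorithm with gap $[\lambda(\bar H-1)-\tau]_+\log A+\varepsilon$ on every task distribution (Theorem 1). If $\tau>\lambda(\bar H-1)$, it needs $\mathcal O(\log(1/\varepsilon))$ rounds and $\tilde{\mathcal O}(d/\varepsilon)$ tasks, where $d$ is the number of state–action pairs.
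- We prove that this coefficient is optimal for every $\lambda$, $\tau$, horizon and discount factor, unless P = NP (Theorem 2).
- We prove that the Euclidean envelope of [1] admits no constant-factor approximation for any $\lambda>0$, unless P = NP, even with an entropy bonus (Theorem 3).

Section II presents the problem and the algorithm. Section III proves the convergence result, and Section IV proves the matching hardness result. Section V concludes.

## II. Problem Setup & Algorithm

We first define the two envelopes and discuss the closest techniques. We then derive the first-order information of the KL envelope and state our method.

### A. Meta-Reinforcement Learning with Moreau Envelopes

Tasks $i$ are drawn from an arbitrary distribution $p$. They share finite state and action sets $\mathcal S$ and $\mathcal A$, with $A:=|\mathcal A|\ge2$ and $d:=|\mathcal S|A$. Task $i$ has its own initial distribution $\mu_i$, transition kernel $\mathcal P_i$ and reward $r_i:\mathcal S\times\mathcal A\to[0,R]$. The horizon is $H\in\mathbb N\cup\{\infty\}$ and the discount factor is $\gamma\in(0,1]$, with $\gamma<1$ if $H=\infty$. Unless indicated otherwise, sums over $h$ run over $0\le h<H$. The effective horizon is $\bar H:=\sum_h\gamma^h$.

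A *task policy* $\pi=(\pi_h)_h$ is any Markov policy. A *meta-policy* $w$ is a stationary policy with $w(a|s)>0$ for all $s,a$. For an entropy weight $\tau\ge0$, let
$$
J_i(\pi):=\mathbb E_{i,\pi}\sum_h\gamma^h\big[r_i(s_h,a_h)-\tau\log\pi_h(a_h|s_h)\big],\qquad
D_i(\pi\|\pi'):=\mathbb E_{i,\pi}\sum_h\gamma^h\log\frac{\pi_h(a_h|s_h)}{\pi'_h(a_h|s_h)} .
$$
Given $\lambda>0$ and a parametric policy $\pi_\theta$, the *Euclidean envelope* is
$$
V^{\rm E}(\phi):=\mathbb E_{i\sim p}\max_{\theta}\Big[J_i(\pi_\theta)-\frac\lambda2\|\theta-\phi\|^2\Big]. \tag{1}
$$
For $\tau=0$, this is the objective of [1]. The *KL envelope* is
$$
V(w):=\mathbb E_{i\sim p}V_i(w),\qquad V_i(w):=\max_\pi F_i(\pi;w),\qquad F_i(\pi;w):=J_i(\pi)-\lambda D_i(\pi\|w). \tag{2}
$$
This is the objective of [5], maximized over the task policies. We write $V^\star:=\sup_wV(w)$ and $\kappa:=\lambda+\tau$, so that
$$
F_i(\pi;w)=\mathbb E_{i,\pi}\sum_h\gamma^h\big[r_i(s_h,a_h)+\lambda\log w(a_h|s_h)-\kappa\log\pi_h(a_h|s_h)\big]. \tag{3}
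$$

Let $\eta\in[0,1]$ be any upper bound on the total variation distance between $\mathcal P_i(\cdot|s,a)$ and $\mathcal P_i(\cdot|s',a')$, over all $i,s,a,s',a'$. The choice $\eta=1$ is always valid. Define
$$
\Lambda:=\sum_h(\gamma\eta)^h,\qquad \rho:=\frac{\lambda\Lambda}{\kappa},\qquad \Gamma:=\lambda\bar H\Big[1-\frac1\rho\Big]_+ . \tag{4}
$$
For $\eta=1$, we have $\Lambda=\bar H$ and $\Gamma=[\lambda(\bar H-1)-\tau]_+$.

By (3), the untrained uniform meta-policy has gap at most $\lambda\bar H\log A$. Our results say that efficient training reduces this worst-case bound by exactly the fraction $\min\{1,1/\rho\}$.

**Related Works:** The objective (2), and the alternation between adaptation and distillation, are due to [5]. Our potential function follows the analysis of the Arimoto–Blahut algorithm [15], [16] and its generalization by Csiszár and Tusnády [17]. That theory relies on convexity. The trajectory laws generated by Markov meta-policies do not form a convex set, and Lemma 1 measures the resulting loss. The condition $\rho\le1$ resembles the degree condition in the Perron–Frobenius theory of multilinear forms [18]. Encoding constraints in memoryless policies goes back to [12], [13]. Our reduction must also control what adaptation can repair, and it obtains the exact constant from a theorem of Minzer and Zheng [19].

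### B. Tempered Moreau Envelope Meta-Reinforcement Learning

By (3), the inner problem is a single entropy-regularized RL problem. Its solution is given by the soft Bellman equations [5], [20]:
$$
Q_h=r_i+\lambda\log w+\gamma\mathcal P_iU_{h+1},\qquad U_h(s)=\kappa\log\sum_ae^{Q_h(s,a)/\kappa},\qquad \pi^w_{i,h}=e^{(Q_h-U_h)/\kappa}.
$$
Here $U_H=0$ if $H<\infty$, and we take the stationary solution if $H=\infty$. Substituting $r_i+\lambda\log w=\kappa\log\pi^w_{i,h}+U_h-\gamma\mathcal P_iU_{h+1}$ in (3) and telescoping gives, for every $\pi$,
$$
F_i(\pi;w)=V_i(w)-\kappa D_i(\pi\|\pi_i^w). \tag{5}
$$

The *occupancy* of a family of task policies $(\pi_i)$ is the probability distribution
$$
q(s,a):=\frac1{\bar H}\,\mathbb E_{i\sim p}\sum_h\gamma^h\,\mathbb P_{i,\pi_i}(s_h=s,\,a_h=a).
$$
Let $q^w$ be the occupancy of $(\pi_i^w)$. The envelope theorem gives $\partial V/\partial w(a|s)=\lambda\bar H\,q^w(s,a)/w(a|s)$. The update $w^+(a|s)\propto q^w(s,a)$ is therefore a multiplicative gradient step. It averages the adapted policies, just as MEMRL averages the adapted parameters.

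Our method runs this update with the proximal weight capped, and then raises the temperature of the result. Set
$$
\lambda_0:=\min\{\lambda,\kappa/\Lambda\},\qquad \rho_0:=\min\{\rho,1\},\qquad S_T:=\sum_{t=0}^T\rho_0^{-t}.
$$
Let $F_i^0$, $V_i^0$ and $V^0$ denote (2) with the weights $(\lambda_0,\kappa-\lambda_0)$ in place of $(\lambda,\tau)$. This problem has the same $\kappa$, and its value of $\rho$ is $\rho_0$. If $\rho\le1$, it is the original problem.

> **Algorithm 1: Tempered MEMRL**
>
> 1. **input:** $\lambda,\tau,\eta$, inner precision $\nu$, task batch size $B$, number of rounds $T$.
> 2. **initialize:** $w^0\leftarrow$ the uniform policy.
> 3. **for** $t=0,\dots,T-1$ **do**
> 4. &emsp;Sample $B$ independent tasks.
> 5. &emsp;For each task $i$, independently find $\tilde\pi_i$ such that $V_i^0(w^t)-F_i^0(\tilde\pi_i;w^t)$ has expectation at most $\nu$, given the previous rounds.
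> 6. &emsp;For each task $i$, draw $h$ with probability $\gamma^h/\bar H$, run $\tilde\pi_i$ once, and record $(s_h,a_h)$.
> 7. &emsp;Fit $w^{t+1}$ to the recorded pairs. By default, $w^{t+1}(a|s)\leftarrow\frac{N_{sa}+1}{N_s+A}$, where $N_{sa}$ counts the pair $(s,a)$ and $N_s=\sum_aN_{sa}$.
> 8. **end for**
> 9. $\bar w\leftarrow S_T^{-1}\sum_{t=0}^T\rho_0^{-t}w^t$.
> 10. **output:** $\hat w(a|s)\propto\bar w(a|s)^{\lambda_0/\lambda}$.

As in [1], Step 5 calls an inexact single-task solver. Soft value iteration, natural policy gradient [21] and policy mirror descent [22] are suitable. The outer loop uses no Hessians and stores $\mathcal O(d)$ numbers.

## III. Convergence Result

We first state the property that Step 7 must have. We then prove two lemmas on the envelope, verify the property for three fitting rules, and prove the convergence theorem.

Let $q^t$ be the occupancy of the exact maximizers of $F_i^0(\cdot;w^t)$. Let $\mathcal W$ be the class of meta-policies against which we compete.

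**Assumption 1 (Fitting Accuracy).** *There is $\delta\ge0$ such that, for all $t<T$ and $u\in\mathcal W$,*
$$
\mathbb E\Big[\log\mathbb E_{(s,a)\sim q^t}\frac{u(a|s)}{w^{t+1}(a|s)}\Big]\le\delta .
$$

This is approximate first-order optimality for a supervised likelihood problem under the current occupancy, as in mixture density estimation [23]. It does not restrict the tasks: Lemma 3 verifies it for every $p$.

**Lemma 1 (Properties of Occupancies).** *Let $q$ and $q'$ be the occupancies of $(\pi_i)$ and $(\pi_i')$, where each $\pi_i'$ is positive. Then*
$$
\mathrm{KL}(q\|q')\le\frac{\Lambda}{\bar H}\,\mathbb E_{i}D_i(\pi_i\|\pi_i').
$$
*The same holds for randomly chosen $\pi_i$, with $q$ and the right side averaged over that choice.*

**Proof of Lemma 1.** Fix a task. Let $x_h$ be the KL divergence between the laws of $(s_h,a_h)$ under the two policies, and let
$$
\ell_h:=\mathbb E_{i,\pi_i}\mathrm{KL}\big(\pi_{i,h}(\cdot|s_h)\,\|\,\pi'_{i,h}(\cdot|s_h)\big).
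$$
A kernel whose rows are within total variation distance $\eta$ of each other contracts the KL divergence by the factor $\eta$ [24]. For $\eta=1$, this is the data-processing inequality. The chain rule thus gives $x_0=\ell_0$ and $x_h\le\eta x_{h-1}+\ell_h$. Hence
$$
\sum_h\gamma^hx_h\le\sum_l\gamma^l\ell_l\sum_{l\le h<H}(\gamma\eta)^{h-l}\le\Lambda\,D_i(\pi_i\|\pi_i').
$$
The occupancies are mixtures of these laws, with the same weights, over $h$, $i$ and any randomness in $\pi_i$. Joint convexity of the KL divergence completes the proof. ∎

We will repeatedly use the Gibbs variational inequality: for distributions $q,q'$ and a positive function $f$,
$$
\mathbb E_q\log f\le\mathrm{KL}(q\|q')+\log\mathbb E_{q'}f. \tag{6}
$$

**Lemma 2 (Properties of $V$).** *For all meta-policies $u$ and $w$,*
$$
V(u)-V(w)\le\lambda\bar H\Big[\mathbb E_{q^u}\log\frac uw-\frac1\rho\,\mathrm{KL}(q^u\|q^w)\Big]. \tag{7}
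$$
*If $\rho\le1$, then $V$ is concave.*

The negative term in (7) pays for the shift from the occupancy $q^w$, which the algorithm sees, to the occupancy $q^u$ of the competitor. This is why no coverage assumption is needed.

**Proof of Lemma 2.** By (3) and (5),
$$
V_i(u)=F_i(\pi_i^u;u)=V_i(w)-\kappa D_i(\pi_i^u\|\pi_i^w)+\lambda\,\mathbb E_{i,\pi_i^u}\sum_h\gamma^h\log\frac{u(a_h|s_h)}{w(a_h|s_h)} .
$$
Average over $i$ and apply Lemma 1. Since $\kappa\bar H/\Lambda=\lambda\bar H/\rho$, we obtain (7).

If $\rho\le1$, then (7) and (6) with $f=u/w$ give
$$
V(u)\le V(w)+\lambda\bar H\log\mathbb E_{q^w}\frac uw\le V(w)+\lambda\bar H\Big(\mathbb E_{q^w}\frac uw-1\Big).
$$
The right side is affine in $u$ and equals $V(w)$ at $u=w$. So $V$ is a pointwise minimum of affine functions, and is concave. ∎

**Lemma 3 (Fitting Rules).** *Assumption 1 holds in each of the following cases.*

*(a) The class $\mathcal W$ is convex and $w^{t+1}$ maximizes $\mathbb E_{q^t}\log w$ over $\mathcal W$. Then $\delta=0$.*

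*(b) The class $\mathcal W$ contains all meta-policies and Step 7 uses the default rule. Then*
$$\delta=\frac dB+2\sqrt{\frac{(B+A)\nu}{\kappa}}.$$

*(c) The class $\mathcal W$ is the convex hull of $M\ge2$ meta-policies, $\zeta:=(A\log M/B)^{1/3}\le\frac12$, and Step 7 uses the rule (9) below. Then $\delta=8\zeta+2\sqrt{A\nu/(\zeta\kappa)}$, independently of $|\mathcal S|$.*

**Proof of Lemma 3.** In case (a), the directional derivative at $w^{t+1}$ toward $u$ is $\mathbb E_{q^t}[u/w^{t+1}]-1$. It is nonpositive by optimality.

For (b) and (c), condition on the previous rounds. The recorded pairs are i.i.d. with some law $\tilde q$. By (5), Lemma 1 and $\Lambda\le\bar H$,
$$
\big\|\sqrt{\tilde q}-\sqrt{q^t}\big\|_2^2\le\mathrm{KL}(\tilde q\|q^t)\le\nu/\kappa .
$$
Let $f(s,a):=u(a|s)\,\mathbb E[1/w^{t+1}(a|s)]$. Suppose that $f\le C$ and $\mathbb E_{\tilde q}f\le1+\delta_1$. The triangle inequality in $\ell_2$ gives
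$$\sqrt{\mathbb E_{q^t}f}\le\sqrt{1+\delta_1}+\sqrt{C\nu/\kappa}.$$
By Jensen's inequality, it follows that
$$
\mathbb E\log\mathbb E_{q^t}\frac u{w^{t+1}}\le\log\mathbb E_{q^t}f\le\delta_1+2\sqrt{C\nu/\kappa}. \tag{8}
$$
It remains to find $C$ and $\delta_1$.

In case (b), we may take $C=B+A$. To find $\delta_1$, we use the classical leave-one-out calculation for Laplace's estimator. Let $P_B$ be the multinomial law of the counts of $B$ samples. If $n'$ is obtained from a count vector $n$ by adding one to the entry $(s,a)$, then
$$\frac{\tilde q(s,a)P_B(n)}{n_{sa}+1}=\frac{P_{B+1}(n')}{B+1}.$$
Therefore, with $N'\sim P_{B+1}$,
$$
\tilde q(s,a)\,\mathbb E\frac{N_s+A}{N_{sa}+1}\le\frac{\mathbb E[N_s'+A-1]}{B+1}=\tilde q(s)+\frac{A-1}{B+1}.
$$
Multiplying by $u(a|s)$ and summing shows that $\delta_1=d/B$ is valid.

In case (c), we use multiplicative weights [25]. Let $u_1,\dots,u_M$ generate $\mathcal W$, and let $(s_j,a_j)_{j\le B}$ be the recorded pairs. Starting from $\xi_1\equiv1$, set
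$$
v_j:=(1-\zeta)\frac{\sum_m\xi_j(m)u_m}{\sum_m\xi_j(m)}+\frac\zeta A,\qquad
g_j(m):=\frac{u_m(a_j|s_j)}{v_j(a_j|s_j)},\qquad
\xi_{j+1}(m):=\xi_j(m)\Big(1+\frac{\zeta^2g_j(m)}A\Big), \tag{9}
$$
and let $w^{t+1}:=\frac1B\sum_jv_j$. We may take $C=A/\zeta$, and $g_j(m)\le A/\zeta$.

Each step multiplies the total weight by at most $1+\zeta^2/(A(1-\zeta))$. Also, $\log(1+x)\ge(1-\zeta)x$ on $[0,\zeta]$. Comparing $\xi_{B+1}(m)$ with the total weight gives
$$
\frac1B\sum_jg_j(m)\le\frac1{(1-\zeta)^2}+\frac{A\log M}{(1-\zeta)\zeta^2B}\le1+8\zeta .
$$
Since $v_j$ is independent of $(s_j,a_j)$, we have $\mathbb Eg_j(m)=\mathbb E\,\mathbb E_{\tilde q}[u_m/v_j]$. Convexity of $x\mapsto1/x$ and linearity in $u$ show that $\delta_1=8\zeta$ is valid. ∎

We can now state the upper bound.

**Theorem 1 (Global Convergence).** *Under Assumption 1, the output of Algorithm 1 satisfies, for every task distribution and every $u\in\mathcal W$,*
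$$
V(u)-\mathbb EV(\hat w)\le\Gamma\log A+\lambda_0\bar H\Big(\frac{\log A}{S_T}+\delta\Big),
\qquad\text{where}\quad\frac1{S_T}\le\min\Big\{\rho_0^T,\frac1{T+1}\Big\}.
$$

The number of rounds does not depend on the number of states or on the reward range. With the default rule and fixed $\lambda,\tau,\bar H$, the gap $\Gamma\log A+\varepsilon$ is reached with $B=\mathcal O(d/\varepsilon)$ and $\nu=\Theta(\varepsilon^3/d)$. It takes $T=\mathcal O(\log A/\varepsilon)$ rounds in general. If $\rho<1$, it takes $T=\mathcal O\big(\log(\varepsilon^{-1}\log A)/(1-\rho)\big)$ rounds.

**Proof of Theorem 1.** Fix $u\in\mathcal W$, and let $q$ be the occupancy of the maximizers of $F_i^0(\cdot;u)$. Define
$$
\Phi_t:=\mathbb E_q\log\frac u{w^t},\qquad\delta_t:=\log\mathbb E_{q^t}\frac u{w^{t+1}} .
$$
By (6), $\mathrm{KL}(q\|q^t)\ge\Phi_{t+1}-\delta_t$. Lemma 2, applied to $V^0$, then gives for $t<T$
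$$
V^0(u)-V^0(w^t)\le\lambda_0\bar H\big[\Phi_t-\rho_0^{-1}\Phi_{t+1}+\rho_0^{-1}\delta_t\big].
$$
Dropping the KL term in Lemma 2 also gives $V^0(u)-V^0(w^T)\le\lambda_0\bar H\Phi_T$. Multiply the $t$-th inequality by $\rho_0^{-t}$ and add. The potentials telescope, and $\Phi_0\le\log A$, so
$$
\sum_{t=0}^T\rho_0^{-t}\big[V^0(u)-V^0(w^t)\big]\le\lambda_0\bar H\Big[\log A+\sum_{t<T}\rho_0^{-t-1}\delta_t\Big]. \tag{10}
$$
The function $V^0$ is concave by Lemma 2, and $\sum_{t<T}\rho_0^{-t-1}\le S_T$. Taking expectations,
$$
V^0(u)-\mathbb EV^0(\bar w)\le\lambda_0\bar H\Big(\frac{\log A}{S_T}+\delta\Big). \tag{11}
$$

We now return to $V$. Since $\log u\le0$ and $\lambda\ge\lambda_0$, formula (3) gives $V(u)\le V^0(u)$.

Next, Jensen's inequality gives $\sum_a\bar w(a|s)^{\lambda_0/\lambda}\le A^{1-\lambda_0/\lambda}$. Hence, for every $(s,a)$,
$$
\lambda\log\hat w(a|s)\ge\lambda_0\log\bar w(a|s)-(\lambda-\lambda_0)\log A .
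$$
By (3), $V(\hat w)\ge V^0(\bar w)-(\lambda-\lambda_0)\bar H\log A$. Finally, $(\lambda-\lambda_0)\bar H=\Gamma$. Combining these bounds with (11) proves the theorem. ∎

For computational statements, $H$ and the rational numbers $\gamma,\lambda,\tau,\eta$ are fixed. An instance is a finite list of tasks and their probabilities, with rational entries.

**Corollary 1.** *(a) A meta-policy with gap at most $\Gamma\log A+\varepsilon$ can be computed deterministically, in time polynomial in the instance size and $1/\varepsilon$.*

*(b) If $\rho\le1$, the exact alternation $w^{t+1}(a|s)\propto q^{w^t}(s,a)$ of [5], started at the uniform policy and kept uniform on unvisited states, satisfies*
$$V^\star-V(w^T)\le\lambda\bar H\log A\cdot\min\Big\{\rho^T,\frac1{T+1}\Big\}.$$

**Proof of Corollary 1.** For (a), replace the sampled counts by nonnegative integers with $|N_{sa}-Bq^t(s,a)|\le1$. Since $w^t\ge1/(B+A)$, soft value iteration and a forward pass compute such integers in polynomial time. Then
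$$
\mathbb E_{q^t}\frac u{w^{t+1}}\le\frac1B\sum_s(N_s+A)\le1+\frac{2d}B ,
$$
so Theorem 1 applies with $\delta=2d/B$. The output can be rounded, because $|V(w)-V(w')|\le\lambda\bar H\|\log w-\log w'\|_\infty$.

For (b), Lemma 3(a) gives $\delta_t\le0$. Evaluating $F_i(\cdot;w^{t+1})$ at $\pi_i^{w^t}$ shows that
$$V(w^{t+1})-V(w^t)\ge\lambda\bar H\,\mathbb E_{q^t}\log\frac{w^{t+1}}{w^t}\ge0.$$
So the left side of (10) is at least $S_T[V(u)-V(w^T)]$, and the claim follows. ∎

## IV. Hardness Result

In this section, we show that the term $\Gamma\log A$ cannot be improved. We then use the same construction to treat the Euclidean envelope.

**Theorem 2 (Optimality of the Gap).** *Suppose that $\Gamma>0$, and that $\eta=1$ or $H=\infty$.*

*(a) For every $\Gamma'\in(0,\Gamma)$, there are arbitrarily large constants $A$, with $R=\mathcal O(\log A)$, for which it is NP-hard to find $w$ with $V(w)\ge V^\star-\Gamma'\log A$.*

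*(b) For $A=2$, there are constants $R$ and $\varepsilon_0>0$ for which it is NP-hard to find $w$ with $V(w)\ge V^\star-\varepsilon_0$.*

Rewards of order $\log A$ are necessary in (a), because the uniform meta-policy always has gap at most $\bar HR$. Part (b) shows that the boundary $\rho=1$ is the same for two actions.

An instance $\Psi$ of $k$-CSP has a set $X$ of variables, an alphabet of size $A$, and a list of constraints. A constraint $e$ consists of $k$ distinct variables $(v_0,\dots,v_{k-1})$ and a set $\Sigma_e$ of accepted $k$-tuples. The value $\mathrm{val}(\Psi)$ is the largest fraction of constraints that one assignment satisfies.

**Lemma 4 ([19], Theorem 1.4).** *For every $k\ge2$ and $\varepsilon_1\in(0,1)$, there are arbitrarily large $A$ for which it is NP-hard to distinguish*
$$\text{YES: }\ \mathrm{val}(\Psi)\ge1-\varepsilon_1\qquad\text{from}\qquad\text{NO: }\ \mathrm{val}(\Psi)\le A^{-(k-1-\varepsilon_1)}.$$

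To check a constraint, a task must store earlier actions in its state. A meta-policy that could read this record could satisfy each constraint separately. We therefore hide the record with a one-time pad that is part of the task.

Let $2\le k\le H$, $\mathcal A=\mathbb Z_A$ and $\mathcal S=(X\times\mathcal A^k)\cup\{\bot\}$. A task is a uniformly random constraint $e$ together with independent uniform pads $c_0,\dots,c_{k-1}\in\mathcal A^k$. Let $\mathbf 1_h$ be the $h$-th unit vector. The task starts at $(v_0,c_0)$ and evolves as follows:

- For $h<k-1$, action $a$ moves $(v_h,m)$ to $(v_{h+1},\,m-c_h+a\mathbf 1_h+c_{h+1})$.
- Action $a$ moves $(v_{k-1},m)$ to $\bot$, and earns $R$ if $m-c_{k-1}+a\mathbf 1_{k-1}\in\Sigma_e$.
- All other transitions lead to $\bot$, and all other rewards are zero.

At time $h<k$, the state is thus $(v_h,\,c_h+a_{<h})$, where $a_{<h}:=(a_0,\dots,a_{h-1},0,\dots,0)$. The discounted reward is $R':=\gamma^{k-1}R$ if $(a_0,\dots,a_{k-1})\in\Sigma_e$, and zero otherwise. For constant $k$ and $A$, the construction has polynomial size. Let $z_i(\pi)$ be the probability that $\pi$ earns the reward in task $i$.

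**Lemma 5 (Properties of the Construction).** *Every stationary policy $w$ satisfies $\mathbb E_iz_i(w)\le\mathrm{val}(\Psi)$. Moreover, if $R'\ge\kappa k\log A$, then with $\bar k:=\sum_{h<k}\gamma^h$ and $C_0:=R'+\tau\bar H\log A$,*
$$
V^\star\ge C_0-(1-\mathrm{val}(\Psi))R'-\tau\bar k\log A-\kappa k\log2, \tag{12}
$$
$$
V^\star\le C_0+\kappa\log\big(\mathrm{val}(\Psi)+A^{-k}\big)+\kappa(k-\bar k)\log A+\kappa k\log2. \tag{13}
$$

**Proof of Lemma 5.** Let $w_v(a):=A^{-k}\sum_mw(a|v,m)$. The pads are independent and uniform, so for a fixed constraint $e$,
$$
\mathbb E_c\sum_{a\in\Sigma_e}\prod_{h<k}w(a_h|v_h,c_h+a_{<h})=\sum_{a\in\Sigma_e}\prod_{h<k}w_{v_h}(a_h).
$$
This is the probability that $e$ is satisfied when each variable $v$ is drawn independently from $w_v$. Its average over $e$ is at most $\mathrm{val}(\Psi)$, which proves the first claim.

For (12), let $\sigma$ be an optimal assignment. Let $w$ put mass at least $1/2$ on $\sigma(v)$ at each state $(v,m)$, and be uniform at $\bot$. Let $\pi$ play $\sigma(v)$ at $(v,m)$, and be uniform at $\bot$. In (3), the term $\lambda\log w-\kappa\log\pi$ is at least $-\lambda\log2$ for $h<k$, and equals $\tau\log A$ for $h\ge k$. The average discounted reward is $\mathrm{val}(\Psi)R'$. This gives (12).

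For (13), fix a meta-policy $w$, a task $i$ and a task policy $\pi$. Define the meta-policy $w':=\frac12(w+1/A)$. Since $2w'\ge w$ and $2w'\ge1/A$,
$$
\lambda\log w\le\tau\log A+\kappa\log(2w').
$$
Let $\ell_h:=\mathbb E_{i,\pi}\mathrm{KL}(\pi_h(\cdot|s_h)\|w'(\cdot|s_h))$. Apply the last inequality in (3) for $h<k$. For $h\ge k$, the expected summand is $\tau$ times an entropy minus $\lambda$ times a KL divergence, so it is at most $\tau\log A$. Hence
$$
F_i(\pi;w)\le\tau\bar H\log A+\kappa\bar k\log2+R'z_i(\pi)-\kappa\sum_{h<k}\gamma^h\ell_h. \tag{14}
$$
Because $w'\ge1/(2A)$, we have $\ell_h\le\log(2A)$. This removes the discount:
$$
\sum_{h<k}\gamma^h\ell_h\ge\sum_{h<k}\ell_h-(k-\bar k)\log(2A). \tag{15}
$$
By the chain rule, $\sum_{h<k}\ell_h$ is the KL divergence between the laws of $(a_0,\dots,a_{k-1})$ under $\pi$ and $w'$. Apply (6) with $f=e^{R'/\kappa}$ on $\Sigma_e$ and $f=1$ elsewhere:
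$$
R'z_i(\pi)-\kappa\sum_{h<k}\ell_h\le\kappa\log\big(z_i(w')e^{R'/\kappa}+1\big)\le R'+\kappa\log\big(z_i(w')+A^{-k}\big). \tag{16}
$$
Combine (14)–(16), maximize over $\pi$, and average over $i$. Jensen's inequality and the first claim, applied to $w'$, give (13). ∎

**Proof of Theorem 2.** Given $w$, soft value iteration evaluates $V(w)$ to any fixed accuracy in polynomial time. It therefore suffices to show that estimating $V^\star$ is hard. We first take $\eta=1$, so that $\Gamma=\lambda\bar H-\kappa$. Note that $\Gamma>0$ forces $H\ge2$.

*Part (a).* Take $\Psi$ from Lemma 4, and set $R'=\lceil\kappa k\log A\rceil$. In the NO case, (13) gives
$$
V^\star\le C_0-\kappa(\bar k-1-\varepsilon_1)\log A+\kappa(k+1)\log2 .
$$
In the YES case, the lower bound (12) exceeds this quantity by at least
$$
(\lambda\bar k-\kappa)\log A-\varepsilon_1(\kappa\log A+R')-\kappa(2k+1)\log2. \tag{17}
$$
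Choose $k=H$ if $H$ is finite. Otherwise, choose $k$ so large that $\lambda\bar k-\kappa>\Gamma'$. Then choose $\varepsilon_1$ small, and finally $A$ large. The difference (17) exceeds $\Gamma'\log A+1$, which proves (a).

*Part (b).* We reduce from Max-Cut. It is NP-hard to estimate the largest fraction $\mathrm{mc}$ of edges in a cut to within some absolute constant [26]. Let $\mathcal A=\{0,1\}$, and give each vertex $v$ three states $v$, $(v,0)$ and $(v,1)$.

A task is specified by vertices $x,y$, a pad $c\in\{0,1\}$ and a function $r(a,b)$. It starts at $x$. The first action $a$ earns nothing and leads to the absorbing state $(y,a\oplus c)$. There, each action $b$ earns $r(a,b)$; within the task, the state determines $a$. With $\alpha:=\lambda/\kappa$, the soft Bellman equations give
$$
V_i(w)=\kappa\log\sum_aw(a|x)^\alpha\Big(\sum_bw(b|y,a\oplus c)^\alpha e^{r(a,b)/\kappa}\Big)^{\bar H-1}. \tag{18}
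$$
This formula extends continuously to policies with zero entries, so we may allow them when computing $V^\star$.

To draw a task, pick an edge $(x,y)$ and a pad uniformly. With probability $\beta$, use the *edge task* on $x,y$ with $r=\mathbb 1\{a\ne b\}$. Otherwise, pick $v\in\{x,y\}$ uniformly, and use the *vertex task* on $v,v$ with $r=R\,\mathbb 1\{a=b\}$.

Let $\omega_v\in[0,1]^3$ list the probabilities of action 1 at the three states of $v$. Call $\omega_v$ *pure* if it is $(0,0,0)$ or $(1,1,1)$, and let $\sigma_v:=\mathbb 1\{w(1|v)>1/2\}$.

Consider a vertex task, and subtract $(\bar H-1)R$ from its value. The result is zero if $\omega_v$ is pure. In general, we use (18), the inequality $\log Z\le Z-1$ and the identity $\alpha\bar H=\rho$. They show that the average of the result over the pad is at most $-\kappa\psi(\omega_v)+o(1)$, uniformly as $R\to\infty$, where
$$
\psi(\omega_v):=1-\frac12\sum_{m,a}w(a|v)^\alpha\,w(a|v,m)^{\rho-\alpha}.
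$$
By the weighted AM–GM inequality, each summand is at most
$$\Big[\frac\alpha\rho w(a|v)+\Big(1-\frac\alpha\rho\Big)w(a|v,m)\Big]^\rho.$$
For each $m$, the brackets form a probability vector in $a$. Since $\rho>1$, it follows that $\psi\ge0$, with equality only when $\omega_v$ is pure.

Let $G(\omega_x,\omega_y)$ be the value of an edge task, averaged over the pad. It is continuous, and it equals $(\bar H-1)\mathbb 1\{\sigma_x\ne\sigma_y\}$ at the four pure pairs. Fix $\varepsilon_1>0$. For a small enough rational $\beta>0$, we have on all of $[0,1]^6$
$$
\beta G(\omega_x,\omega_y)-(1-\beta)\frac\kappa2\big[\psi(\omega_x)+\psi(\omega_y)\big]\le\beta(\bar H-1)\big[\mathbb 1\{\sigma_x\ne\sigma_y\}+\varepsilon_1\big].
$$
Indeed, this holds for every $\beta$ on an open neighborhood of the pure pairs, by continuity. On its compact complement, $G$ is bounded and $\psi(\omega_x)+\psi(\omega_y)$ is bounded away from zero.

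Now choose an integer $R\ge1$ so that the $o(1)$ term is at most $\beta(\bar H-1)\varepsilon_1$. Neither $\beta$ nor $R$ depends on the graph. Averaging over the edges gives the upper bound in
$$
\mathrm{mc}\le\frac{V^\star-(1-\beta)(\bar H-1)R}{\beta(\bar H-1)}\le\mathrm{mc}+2\varepsilon_1 ,
$$
and pure policies give the lower bound. Taking $\varepsilon_1$ and then $\varepsilon_0$ small proves (b).

*The case $\eta<1$ and $H=\infty$.* Here $\Gamma>0$ forces $\eta>0$. Build the instances above for the discount factor $\gamma\eta$, whose effective horizon is $\Lambda$. Replace each kernel $\mathcal P_i$ by $\eta\mathcal P_i+(1-\eta)\mu_i$, and use the discount factor $\gamma$. The rows of the new kernel are within total variation distance $\eta$ of each other.

In both problems, the normalized state occupancy $n$ of a stationary policy $\pi$ in task $i$ is the unique solution of
$$n=(1-\gamma\eta)\mu_i+\gamma\eta\,n\mathcal P_i^\pi.$$
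Optimal task policies are stationary, so by (3) the replacement multiplies $V$ by $\bar H/\Lambda$. Since $(\bar H/\Lambda)(\lambda\Lambda-\kappa)=\Gamma$, both parts follow. ∎

We finally turn to the Euclidean envelope (1), with softmax policies $\pi_\theta(a|s)\propto e^{\theta(s,a)}$.

**Theorem 3 (Euclidean Envelope).** *Fix $\lambda>0$, $\tau\ge0$, $H\ge2$, $\gamma$, and a rational $c\in(0,1)$. There are constants $A$ and $R$ for which it is NP-hard to find $\phi$ with $V^{\rm E}(\phi)\ge c\sup V^{\rm E}$. If $\tau=0$, one can take $R=1$.*

Softmax policies satisfy the log-probability assumption of [1] with absolute constants. Theorem 3 therefore includes the regime analyzed there, in which $\lambda$ exceeds the smoothness constant and every inner problem is strongly concave.

**Proof of Theorem 3.** Use the construction of Lemma 5 with $k=2$, and take $\varepsilon_1=1/2$ in Lemma 4. Set
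$$R=1+\Big\lceil\frac{8\tau\bar H\log A}{c\gamma}\Big\rceil .$$
The entropy term of $J_i$ then lies in $[0,cR'/8]$, so
$$
0\le J_i(\pi)\le R'\big(z_i(\pi)+c/8\big)\le2R'.
$$
Comparing with $\theta=\phi$ shows that each inner maximizer in (1) satisfies
$$\|\theta-\phi\|\le L:=2\sqrt{R'/\lambda}=\mathcal O(\sqrt{\log A}).$$
Hence $\pi_\theta\le e^{2L}\pi_\phi$ entrywise, and $z_i(\pi_\theta)\le e^{4L}z_i(\pi_\phi)$. With $\bar z(\phi):=\mathbb E_iz_i(\pi_\phi)$, we obtain
$$
V^{\rm E}(\phi)\le R'\big(e^{4L}\bar z(\phi)+c/8\big).
$$

In the YES case, take $\theta=\phi$ and let $\pi_\phi$ approach an optimal assignment. This shows that $\sup V^{\rm E}\ge R'/2$. Any $c$-approximate solution therefore has $\bar z(\phi)\ge\frac{3c}8e^{-4L}$, which exceeds $2A^{-1/2}$ for large $A$.

In the NO case, Lemma 5 gives $\bar z(\phi)\le A^{-1/2}$ for every $\phi$. Since $\bar z(\phi)$ can be evaluated to any fixed accuracy in polynomial time, a $c$-approximate solution distinguishes the two cases. ∎

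## V. Conclusions

We determined how well a Moreau envelope meta-policy can be trained in polynomial time. The Euclidean envelope admits no constant-factor approximation unless P = NP. For the KL envelope, the best coefficient of $\log A$ in the optimality gap is $[\lambda(\bar H-1)-\tau]_+$, and a first-order averaging method attains it. In particular, efficient global optimization on all task distributions is possible exactly when $\tau\ge\lambda(\bar H-1)$, unless P = NP.

Three questions remain. Our upper bound lets each task use any Markov policy and counts calls to a single-task solver, so restricted task policies and the optimal total number of trajectories are not covered. The hard instances have task-dependent dynamics, and the gap may be smaller when tasks differ only in their rewards. Finally, the coefficient is shown to be optimal as $A$ grows, and the exact gap for a fixed small action set is open.
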